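# Word Length and the Computability of Logical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probabilistic Logic Node (PLN) stores $q$-bit words, and a word $k$ is read as the firing probability $k/(2^q-1)$. A network of such nodes recognises the patterns whose probability exceeds a real threshold. We ask how the class of recognisable languages depends on $q$. For word lengths $q,r\ge2$, we prove that $r$-bit networks recognise all the languages of $q$-bit networks if and only if $q$ divides $r$. Thus three bits and four bits are incomparable. If a threshold $\lambda$ has to be kept, the simulation is always possible exactly when $q$ divides $r$ or $\lambda$ is rational. We also prove that probabilistic automata over two countable subrings of the reals, with arbitrary real cut-points, recognise the same languages exactly when the rings have the same integral closure in their fields of fractions.

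**Key words:** computability, cut-point, integral closure, logical neural network, probabilistic automaton, word length.

## 1. Introduction

Ludermir (1992) introduced a method of recognition in which a PLN network compares the total probability of its successful paths with a threshold. With this method the networks behave as probabilistic automata and go beyond the regular languages. An automaton, however, may use any probabilities, whilst a node holds only $q$ bits in each location. The question of this paper is which word lengths can take the place of which others, when there is no limit on the number of nodes.

One might expect the word length to be irrelevant, since several nodes together can approximate any probability. Failing that, one might expect longer words to be better. Both expectations are wrong.

Let $\mathrm{PLN}_q(\lambda)$ be the class of languages recognised by $q$-bit networks with threshold $\lambda\in(0,1)$, and let $\mathrm{PLN}_q$ be the union over all such $\lambda$. For a subring $R$ of $\mathbb R$, let $S(R)$ be the class recognised by probabilistic automata with probabilities in $R$ and any real cut-point in $(0,1)$. Two theorems are proved.

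* **(Theorem 1)** Let $q,r\ge2$, where $q$ does not divide $r$. Then $\mathrm{PLN}_q(\lambda)\subseteq\mathrm{PLN}_r(\mu)$ if and only if $\lambda$ is algebraic and $\mu$ is rational. If $\lambda$ is transcendental, some language of $\mathrm{PLN}_q(\lambda)$ lies outside the whole of $\mathrm{PLN}_r$.

* **(Theorem 2)** Let $R,R'$ be subrings of $\mathbb R$, with $R'$ countable. Then $S(R)\subseteq S(R')$ if and only if $R$ is contained in the integral closure of $R'$ in its field of fractions.

When $q$ divides $r$, every $q$-bit probability is an $r$-bit probability. Theorem 1 therefore gives, for $q,r\ge2$,
$$\mathrm{PLN}_q\subseteq\mathrm{PLN}_r\iff q\mid r,$$
$$\mathrm{PLN}_q(\lambda)\subseteq\mathrm{PLN}_r(\lambda)\iff q\mid r\ \text{ or }\ \lambda\in\mathbb Q .$$

All the separations come from one small machine which tosses a single coin. Its language records only on which side of the threshold each probability falls. The main work is to recover from this language the arithmetic of the coin.

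## 2. PLN Networks of Fixed Word Length

**Definition 1** - A *$q$-bit PLN network* is a finite ordered list of nodes with binary outputs. It reads one input symbol, coded in binary, at each step, and the nodes are then evaluated in order. The address of a node may contain bits of the symbol, outputs of earlier nodes, and delayed outputs of any nodes from the previous step. Each location holds an integer $k$ with $0\le k\le 2^q-1$. When that location is addressed, the node fires with probability $k/(2^q-1)$, using fresh randomness.

**Definition 2** - A *state* of the network is the vector of its outputs. An initial state and a set of final states are given. The probability $f(w)$ of a pattern $w$ is the total probability of the sequences of states, followed on $w$, which end in a final state. The language recognised with threshold $\lambda$ is $\{w: f(w)>\lambda\}$.

The reading of the stored words and the notion of a successful path are those of Ludermir (1992). A node which holds only $0$ and $2^q-1$ is a RAM node. RAM nodes with delays implement any deterministic finite control, so only the random nodes of a construction need to be described in detail. The classes above contain languages over all finite alphabets.

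## 3. Probabilistic Automata over a Ring

**Definition 3** - Let $R$ be a subring of $\mathbb R$ containing $1$. A *probabilistic automaton over $R$* consists of a stochastic row vector $\pi$, a stochastic matrix $B_x$ for each symbol $x$, and a column $\eta$ of zeros and ones, all with entries in $R$. It gives $w=x_1\cdots x_n$ the probability $\pi B_w\eta$, where $B_w=B_{x_1}\cdots B_{x_n}$. With cut-point $\mu$, it recognises the patterns whose probability exceeds $\mu$.

A $q$-bit network is in particular an automaton over $\mathbb Z[1/(2^q-1)]$.

The earlier work closest to our question is outlined next. Rabin (1963) showed that an isolated cut-point gives a regular language. He also showed that one automaton with fair coins recognises uncountably many languages as its cut-point varies. A positive cut-point can be moved to any other place in $(0,1)$ (Paz, 1971), and Naumovs, Dimitrijevs and Yakaryılmaz (2020) obtained uncountably many languages from minimal automata with a fixed cut-point. These last constructions put arbitrary real numbers into the probabilities, which a fixed word length does not permit.

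Turakainen (1969a, 1969b) showed that stochastic matrices can simulate matrices with entries of either sign, and studied the case of rational probabilities and rational cut-points. The sufficiency half of Theorem 1 is an adaptation of his method. Fair coins can also replace others when the input is padded, as in the undecidability proofs presented by Rote (2024), or when unboundedly many tosses are allowed (Mossel and Peres, 2005). Padding changes the language, and a network makes boundedly many tosses per symbol.

The dependence of *exact* word functions on the ring of coefficients is the subject of the theory of Fatou extensions, where integral closure also appears (Berstel and Reutenauer, 2011). Here the simulating machine may compute any function with the right cut. Baier, Bertrand and Größer (2008) showed that the language of a certain automaton on infinite words changes with its coin. That automaton is one half of our test machine. The other half repeats an unlikely experiment until it succeeds, an idea used by Freivalds (1981). We know of no earlier separation between the cut-point languages of two rational coins which holds against automata of every size and every cut-point.

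## 4. The Test Language

### 4.1 Structure of the machine

Let $0<p<1$. The machine reads the symbols $a,b,\#,c,d$. At each step it tosses a coin which *misses* with probability $p$ and otherwise *hits*. Its finite control keeps two bits, both initially $1$.

1. On reading $\#$, it checks whether exactly one hit has occurred on the symbols $a,b$ since the previous $\#$ (or the start). If so, the first bit becomes $1$ if that hit was on an $a$, and $0$ if it was on a $b$.
2. On reading $d$, it checks whether a hit has occurred on a symbol $c$ since the previous $d$ (or the start). If not, the second bit becomes $0$ for ever.

A state is final when both bits are $1$. Let $f_p$ be the probability function of the machine and put
$$W(p,\lambda)=\{w:f_p(w)>\lambda\}.$$
The machine is an automaton over $\mathbb Z[p]$. For $p=1/(2^q-1)$ it is a $q$-bit network with one random node.

From the second rule,
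$$f_p(c^{n_1}d\cdots c^{n_k}d)=\prod_{l=1}^k(1-p^{n_l}).\tag{1}$$
A block $a^ib^j\#$ writes $1$ with probability $i(1-p)p^{i+j-1}$ and writes $0$ with probability $j(1-p)p^{i+j-1}$. Hence, for $i,j\ge1$,
$$\lim_{N\to\infty}f_p\big((a^ib^j\#)^Nc^nd\big)=(1-p^n)\frac{i}{i+j}.\tag{2}$$

### 4.2 Tools for its analysis

An *exponential polynomial* is a finite linear combination of sequences $n^k\beta^n$ with $\beta\in\mathbb C^\times$. This expression is unique, and the numbers $\beta$ which occur are its *bases*.

Let $M$ be a stochastic matrix, and let $e$ be a positive multiple of the factorial of its size. The following facts are standard. For $n\ge1$ the entries of $M^{en}$ are exponential polynomials whose bases are eigenvalues of $M^e$. They converge exponentially fast to their constant terms. The limit $M^\omega$ is the projection on the kernel of $M^e-I$ along its image, so it has entries in any field containing those of $M$.

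One lemma is also needed.

**Lemma.** *Let $V_t$, $t>0$, be subspaces of a finite-dimensional real associative algebra with unit, such that $V_sV_t\subseteq V_{s+t}$. Suppose there are $h_t\in V_t$ which tend to the unit as $t\to0$. Then the algebra has an element $X$ with $\exp(tX)\in V_t$ for all $t>0$.*

**Proof**

For small $t$ the element $h_t$ is invertible, so $\dim V_t$ is non-decreasing near $0$. Choose $\delta$ so that on $(0,\delta)$ this dimension is constant and $h_t$ is invertible. For $s+t<\delta$ we then have
$$V_{s+t}=h_sV_t=V_sh_t .$$
The equality $V_{s+t}=V_sh_t$ shows that the subalgebra $\mathcal A=\{y:yV_t\subseteq V_t\}$ is the same for all $t\in(0,\delta)$. Since $V_sh_s^{-1}V_{s+t}=V_sV_t\subseteq V_{s+t}$, we have $V_sh_s^{-1}\subseteq\mathcal A$, and so $V_s=\mathcal Ah_s$. The displayed equalities become
$$\mathcal Ah_{s+t}=h_s\mathcal Ah_t=\mathcal Ah_sh_t .$$

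Thus $h_s$ belongs to the Lie group $\mathcal N$ of invertible elements which normalise $\mathcal A$. Moreover $h_{s+t}\equiv h_sh_t$ modulo the closed normal subgroup $\mathcal A^\times$. The map $t\mapsto h_t\mathcal A^\times$ therefore extends from $(0,\delta)$ to a homomorphism $\mathbb R\to\mathcal N/\mathcal A^\times$, which is continuous because $h_t$ tends to the unit.

Every continuous one-parameter subgroup of this quotient is the image of some $\exp(tX)$. Hence $\exp(tX)\in\mathcal Ah_t=V_t$ for $t<\delta$. Taking powers gives the claim for all $t>0$. ∎

## 5. From Given Probabilities to New Ones

This section gives the two simulations required by the theorems.

**Proposition 1.** *Let $L$ be recognised by an automaton over $\mathbb Q$ with an algebraic cut-point $\lambda$. Then $L\in\mathrm{PLN}_r(\mu)$ for every $r\ge2$ and every rational $\mu\in(0,1)$.*

**Proof**

Let $f$ be the probability function of the automaton. Write $n=|w|$ and $m=2^r-1$.

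a) *Integer matrices.* If $\lambda$ is rational, put $s_0=f-\lambda$. Otherwise let $\lambda=\lambda_1,\dots,\lambda_k$ be its conjugates. The denominator of $f(w)$ grows at most exponentially with $n$. Liouville's inequality therefore gives $|f(w)-\lambda|\ge C^{-(n+1)}$ for some constant $C$.

By approximating a real interpolation polynomial, choose $\Theta\in\mathbb Q[x]$ with $\Theta(\lambda_1)>1$ and with all other $|\Theta(\lambda_l)|$ so small that the first term of
$$s_0(w)=\sum_{l=1}^k\Theta(\lambda_l)^{n+1}\big(f(w)-\lambda_l\big)$$
exceeds the sum of the others in modulus, for every $w$. Then $s_0(w)=\alpha_nf(w)-\beta_n$, where $\alpha_n$ and $\beta_n$ are linear recurrence sequences over $\mathbb Q$.

In both cases $s_0(w)>0$ exactly when $w\in L$. Kronecker products and direct sums express $s_0(w)$ as $uZ_wv$, with rational vectors $u,v$ and rational matrices $Z_x$. Clear the denominators, double, and subtract $1$. This gives a function $s(w)$ of the same form, with integer entries, such that $s\ge1$ on $L$ and $s\le-1$ elsewhere. After adding a new first and a new last coordinate, we may assume that $s(w)$ is the (first, last) entry of $Z_w$ for $n\ge1$.

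b) *A random walk.* Regard an entry $z$ of $Z_x$ as $|z|$ parallel edges, labelled $x$ and carrying the sign of $z$. Let $\Delta\ge1$ bound the number of edges with one label leaving one vertex.

The network has $\Delta$ nodes which fire with probability $1/m$. If the $l$-th of these is the only one to fire, the control follows the $l$-th edge for the current symbol and updates the product of the signs. If there is no such edge, or the firing pattern is of another kind, the walk is abandoned. Each path labelled $w$ from the first vertex is then followed with probability $\varepsilon^n$, where $\varepsilon=m^{-1}(1-m^{-1})^{\Delta-1}$.

A node $Y$ fires with probability $2/m$ if the walk is at the last vertex with positive sign. It fires with probability $0$ if the walk is there with negative sign, and with probability $1/m$ otherwise. Altogether $Y$ fires with probability $(1+\varepsilon^ns(w))/m$.

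c) *The threshold.* Every probability in $\mathbb Z[1/m]$ can be produced within one step. Indeed, suppose one node fires with probability $y$. A second node which holds $k+1$ when the first fires, and $k$ otherwise, fires with probability $(k+y)/m$. Induction on the power of $m$ in the denominator gives the claim.

Choose $t\in\mathbb Z[1/m]\cap(0,1)$ so small that $\mu=t/m+(1-t)\nu$ with $0<\nu<1$. Write $\nu=i/j$ with positive integers $i,j$, and choose $\theta\in\mathbb Z[1/m]$ with $0<1-j\theta<t\varepsilon/m$.

Let a bit $Y'$ change at each step from $0$ to $1$ with probability $i\theta$, and from $1$ to $0$ with probability $(j-i)\theta$. Its probability $\nu_n$ of being $1$ satisfies $|\nu_n-\nu|\le(1-j\theta)^n$. The output node copies $Y$ with probability $t$ and $Y'$ otherwise. It fires with probability
$$\mu+t\varepsilon^ns(w)/m+(1-t)(\nu_n-\nu).$$
For $n\ge1$ the last term is smaller in modulus than $t\varepsilon^n/m$. The probability thus exceeds $\mu$ exactly when $w\in L$. The initial value of the output node deals with the empty pattern. ∎

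**Proposition 2.** *If $R$ is contained in the integral closure of $R'$ in its field of fractions $K$, then $S(R)\subseteq S(R')$.*

**Proof**

If $R'=\mathbb Z$ then $R=\mathbb Z$. Otherwise $R'$ contains a number in $(0,1)$ and is dense in $\mathbb R$.

Take an automaton $(\pi,A_x,\eta)$ over $R$ with cut-point $\lambda$. The ring $T$ generated by $R'$ and its entries is a finitely generated $R'$-module inside $K$. Choose generators $1,\tau_1,\dots,\tau_k$ with $0<\tau_l<1$, by subtracting integer parts. Let $\delta_i$ be the unit row vectors. Let $H$ be the finite set of distributions consisting of all $\delta_i$ and all $\tau_l\delta_i+(1-\tau_l)\delta_j$.

We claim that every distribution $v$ with entries in $T$ can be written as
$$v=\sum_h c_h h,\qquad c_h\in R',\quad c_h>0,$$
where $h$ ranges over the members of $H$ whose support lies in that of $v$.

Fix $j$ in the support of $v$. Then $v-\delta_j$ is an $R'$-combination of the vectors $\delta_i-\delta_j$ and $\tau_l(\delta_i-\delta_j)$, with $i$ in that support. So the equation has a solution over $R'$ if signs are ignored. It also has a strictly positive real solution, obtained by giving small weights to the $h$ which are not unit vectors. The homogeneous equation has coefficients in $K$, so its real solutions have a basis with entries in $R'$. Hence the solutions over $R'$ are dense among the real solutions, and the claim follows. Summing coordinates gives $\sum c_h=1$.

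Build an automaton over $R'$ with states $H$. Its initial distribution is given by such an expression for $\pi$, and its transitions from $h$ on $x$ by such an expression for $hA_x$. By induction, the expected value of its state after $w$ is $\pi A_w$.

Choose $\kappa\in R'\cap(0,1)$ with $\kappa T\subseteq R'$, by multiplying a common denominator of the generators by a small element of $R'$. Whenever the automaton starts in or enters $h$, let it mark the state as final with probability $\kappa h\eta\in R'$. It then gives $w$ the probability $\kappa\pi A_w\eta$, and recognises the original language with cut-point $\kappa\lambda$. ∎

## 6. From Languages to Stored Probabilities

It is now shown that any automaton which recognises the test language retains a trace of $p$ or of $\lambda$.

**Proposition 3.** *Let $R$ be a subring of $\mathbb R$ with field of fractions $K$, and let $p,\lambda\in(0,1)$. Suppose an automaton over $R$ recognises $W(p,\lambda)$ with cut-point $\mu$.*

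1. *If $\mu\in K$, then $\lambda$ is algebraic over $K(p)$.*
2. *If $\mu\notin K$, then $p$ is integral over $R$, and every conjugate of $p$ over $K$ has modulus $p$.*

**Proof**

Let the automaton be $(\pi,B_x,\eta)$, and let $\mathbf 1$ be the column of ones. The non-zero eigenvalues of $B_a$ and $B_b$ generate a finitely generated multiplicative group. Fix $e\ge1$ divisible by the order of its torsion subgroup and by the factorial of the number of states. The $e$-th powers in that group form a torsion-free group $\Gamma$.

**Case 1.** The cut-point $\mu$ belongs to $K$.

Suppose that $\lambda$ is transcendental over $K(p)$. For $i,j,n\ge1$ put
$$M(i,j)=B_a^{ei}B_b^{ej}B_\#,\qquad z_n=B_c^nB_d(\eta-\mu\mathbf 1),\qquad x=\frac i{i+j},\qquad \alpha_n=\frac\lambda{1-p^n}.$$
By (2), the sequence $s_N=\pi M(i,j)^Nz_n$ is eventually positive if $x>\alpha_n$, and eventually non-positive if $x<\alpha_n$.

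a) *Finitely many signs distinguish these two behaviours.* For a triple $(\pi,M,z)$ consider the rational function
$$F(t)=\pi(I-tM)^{-1}z,$$
whose Taylor coefficients are $s_N=\pi M^Nz$. Call the triple *good* if, for some $t_0>0$, $F$ is bounded below and unbounded above on the set of $t\in(0,t_0)$ with $\det(I-tM)\ne0$.

If $s_N$ is eventually positive, then $F$ is not a polynomial, so it has a pole on its circle of convergence $|t|=t_1$. It follows that $F(t)\to+\infty$ as $t$ increases to $t_1$, and the triple is good. If $s_N$ is eventually non-positive, then either $F$ is a polynomial or $F(t)\to-\infty$ as $t$ increases to $t_1$. In either event the triple is not good.

Goodness is a first-order property over the ordered field of reals. By quantifier elimination (Tarski, 1951), it is determined by the signs of finitely many integer polynomials in the entries of the triple. Let $\Phi_l(i,j)$ be their values at $(\pi,M(i,j),z_n)$.

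b) *Choice of $n$.* Each $\Phi_l$ is a finite sum of terms
$$h(x)\,(i+j)^k\beta^i\gamma^j$$
with distinct triples $(\beta,\gamma,k)$. Here $h$ is a non-zero polynomial with coefficients algebraic over $K$, and $(\beta,\gamma)$ belongs to a finite subset of $\Gamma^2$ which does not depend on $n$.

For all but finitely many $\alpha$, the number $|\beta|^\alpha|\gamma|^{1-\alpha}$ determines the pair $(|\beta|,|\gamma|)$ on this subset. The $\alpha_n$ are distinct and tend to $\lambda$. Fix $n$ so that $\alpha=\alpha_n$ has this property and lies in $(0,1)$. Since $\alpha$ is transcendental over $K$, no $h$ vanishes at $\alpha$. Discard the $\Phi_l$ which have no terms.

c) *The signs cannot locate $\alpha$.* Call a term of $\Phi_l$ *leading* if it maximises $|\beta|^\alpha|\gamma|^{1-\alpha}$ and, subject to that, $k$. Let $\Psi_l(i,j)$ be the sum of $h(\alpha)\beta^i\gamma^j$ over the leading terms.

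Each $\Psi_l$ is a non-zero element of the group algebra $\mathbb C[\Gamma^2]$, which has no zero divisors because $\Gamma^2$ is torsion-free abelian. So $\prod_l\Psi_l$ is a non-trivial combination of distinct characters of $\mathbb Z^2$. It is therefore non-zero at some point $(i_0,j_0)$.

For positive integers $u,v$, Dirichlet's theorem on simultaneous approximation gives arbitrarily large integers $t$ for which the arguments of all the numbers $\beta^{tu}\gamma^{tv}$ are as near to $0$ modulo $2\pi$ as desired. Let $u/(u+v)$ approach $\alpha$ from either side. From the points $(i_0+tu,j_0+tv)$ we obtain two sequences along which:

* $i+j\to\infty$ and $x\to\alpha$;
* $x>\alpha$ in the first sequence and $x<\alpha$ in the second;
* the argument of each $\beta^i\gamma^j$ tends to its value at $(i_0,j_0)$.

Divide $\Phi_l$ by the positive factor $(i+j)^k|\beta|^i|\gamma|^j$ common to its leading terms. Its other terms then tend to zero, and the quotient has the same non-zero limit along both sequences. So far enough along the sequences, every $\Phi_l$ has the same sign on both. But the first sequence gives good triples and the second does not. This contradiction proves statement 1.

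**Case 2.** The cut-point $\mu$ does not belong to $K$.

Put $\rho=p^e$, and define the linear form $G(h)=\pi h(\eta-\mu\mathbf 1)$ on matrices.

a) *Limits of patterns.* Let $\mathcal S$ be the closure of the set of pairs $(f_p(w),B_w)$ with $w\in(c^*d)^*$. By (1), $\mathcal S$ is closed under componentwise multiplication. For $(\xi,h)\in\mathcal S$ we have
$$G(h)\ge0\ \text{ if }\xi>\lambda,\qquad G(h)\le0\ \text{ if }\xi<\lambda.\tag{3}$$
Define
$$C=B_c^\omega B_d,\qquad E=C^\omega,\qquad H_n=E\,B_c^{en}B_d\,C^{e-1}E\quad(n\ge1).$$
These matrices are stochastic and have entries in $K$. The pairs $(1,C)$, $(1,E)$ and $(1-\rho^n,H_n)$ belong to $\mathcal S$. The entries of $H_n$ are exponential polynomials whose bases are eigenvalues of $B_c^e$. Also $H_n\to EC^eE=E$ exponentially fast.

Let $\mathcal E$ be the algebra of real matrices $h$ with $h=EhE$. Its unit is $E$. For $t>0$, let $V_t$ be the span of those $h\in\mathcal E$ for which $(\exp(-t),h)$ is a limit of pairs in $\mathcal S$ with first coordinate strictly greater than $\exp(-t)$. Then
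$$V_sV_t\subseteq V_{s+t},\qquad V_tH_n\subseteq V_{t-\log(1-\rho^n)} .$$

The form $G$ vanishes on $V_{-\log\lambda}$. Indeed, a spanning element $h$ has $G(h)\ge0$ by (3) and continuity. The pair $(\lambda(1-\rho^n),hH_n)$ lies in $\mathcal S$, so $G(hH_n)\le0$. Letting $n\to\infty$ gives $G(h)\le0$.

b) *A one-parameter group.* Given $t>0$, put $\xi=\exp(-t)$ and $P_0=1$. For $n=1,2,\dots$ let $k_n\ge0$ be the largest integer such that
$$P_n=P_{n-1}(1-\rho^n)^{k_n}>\xi .$$
Then $\xi<P_n\le\xi/(1-\rho^n)$, so $P_n\to\xi$ strictly from above.

For $n\ge2$ we have $(1-\rho^n)^{k_n}>\xi/P_{n-1}\ge1-\rho^{n-1}$. This bounds $k_n$ by a constant independent of $t$ and of $n\ge2$. Also $k_n=0$ whenever $1-\rho^n\le\xi$.

Use the maximum row sum norm, in which stochastic matrices have norm $1$. The products $EH_1^{k_1}\cdots H_n^{k_n}$ converge to an element $h_t\in V_t$, with
$$\|h_t-E\|\le\sum_n k_n\|H_n-E\| .$$
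The right side tends to $0$ as $t\to0$. By the Lemma there is $X\in\mathcal E$ with $\exp(tX)\in V_t$ for all $t>0$, the exponential being taken in $\mathcal E$. Put
$$J(s)=\exp\Big(X\log\frac{1-s}{\lambda}\Big).$$
This function is analytic for complex $|s|<1$, and $J(1-\lambda)=E$. For large $n$ we have $J(\rho^n)H_n\in V_{-\log\lambda}$, and so
$$G\big(J(\rho^n)H_n\big)=0.\tag{4}$$

c) *A factorisation.* Group the bases of $H_n$ into classes modulo the integer powers of $\rho$. Choose one representative $\beta$ of each class, with $1$ representing its own class. Then
$$H_n=\sum_{\beta,k}n^k\beta^nQ_{\beta,k}(\rho^n),$$
where the $Q_{\beta,k}$ are Laurent polynomials with coefficients in the complexification of $\mathcal E$. The functions $F_{\beta,k}(s)=G(J(s)Q_{\beta,k}(s))$ are meromorphic for $|s|<1$. By (4),
$$\sum_{\beta,k}n^k\beta^nF_{\beta,k}(\rho^n)=0\quad\text{for large }n.$$

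Every $F_{\beta,k}$ is identically zero. To see this, suppose otherwise, and write each non-zero one as $\gamma s^v(1+O(s))$ with $\gamma\ne0$ and $v\in\mathbb Z$. Its contribution to the sum is
$$\gamma\, n^k(\beta\rho^v)^n\big(1+O(\rho^n)\big).$$
Select the contributions with the largest $|\beta\rho^v|$, and among these the largest $k$. They have distinct $\beta$, and hence distinct $\beta\rho^v$. After division by $n^k|\beta\rho^v|^n$, a non-trivial combination of $n$-th powers of distinct numbers of modulus $1$ tends to zero. This is impossible, because its mean square tends to $\sum|\gamma|^2>0$.

Now put $s=1-\lambda$. Every Laurent polynomial $G(Q_{\beta,k}(s))$ vanishes at this point. Therefore, for some exponential polynomial $y_n$,
$$\pi H_n\eta-\mu=G(H_n)=\big(\rho^n-(1-\lambda)\big)\,y_n.\tag{5}$$

d) *Integrality.* The constant term of $G(Q_{1,0}(s))$ is $G(E)=\pi E\eta-\mu$. It is non-zero, because $\pi E\eta\in K$ and $\mu\notin K$. Since this Laurent polynomial vanishes at $1-\lambda$, it also has a term in $s^v$ for some $v\ne0$.

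Thus $\rho^v$ is a base of $H_n$, and so an eigenvalue of $B_c^e$. That matrix is stochastic, which forces $v>0$. Its characteristic polynomial is monic with coefficients in $R$ and has the root $p^{ev}$. Hence $p$ is integral over $R$.

e) *Conjugates.* Let $\sigma$ be an automorphism of $\mathbb C$ which fixes $K$ pointwise and moves $\mu$. Such automorphisms exist because $\mu\notin K$. Apply $\sigma$ to (5) and subtract. Since $\pi H_n\eta\in K$, we obtain the identity of exponential polynomials
$$\sigma(\mu)-\mu=\big(\rho^n-(1-\lambda)\big)y_n-\big(\sigma(\rho)^n-\sigma(1-\lambda)\big)\sigma(y_n).\tag{6}$$

Suppose that $\rho$ and $\sigma(\rho)$ are multiplicatively independent. As $\mathbb C^\times$ is divisible, there is a homomorphism $\chi:\mathbb C^\times\to\mathbb C^\times$ with $\chi(\rho)=1-\lambda$ and $\chi(\sigma(\rho))=\sigma(1-\lambda)$. The substitution $n\mapsto0$, $\beta^n\mapsto\chi(\beta)$ is a $\mathbb C$-algebra homomorphism on exponential polynomials. It sends the right side of (6) to zero and fixes the non-zero left side, which is a contradiction.

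So $\sigma(\rho)^l=\rho^k$ for some integers $k,l$, not both zero. Since $\rho$ is algebraic over $K$, we have $\sigma^j(\rho)=\rho$ for some $j\ge1$. This gives $\rho^{l^j}=\rho^{k^j}$, so $k=\pm l\ne0$. The number $\sigma(\rho)^v$ is also an eigenvalue of $B_c^e$, so $|\sigma(\rho)|\le1$ and the sign is positive. Hence $\sigma(p)/p$ is a root of unity.

The last property is preserved under composition of automorphisms. An automorphism over $K$ which fixes $\mu$ is a product of two which move it. Thus $\sigma(p)/p$ is a root of unity for every automorphism over $K$. Every conjugate of $p$ has the form $\sigma(p)$, and statement 2 follows. ∎

**Proof of Theorem 1**

Sufficiency is Proposition 1. For necessity put $p=1/(2^q-1)$ and $R=\mathbb Z[1/(2^r-1)]$.

We first check that $p\notin R$. Otherwise every prime dividing $2^q-1$ would divide $2^r-1$. By the theorem of Bang and Zsigmondy (Zsigmondy, 1892), for $q\ge2$ and $q\neq6$ there is a prime modulo which $2$ has order exactly $q$. For $q=6$, the primes $3$ and $7$ give the orders $2$ and $3$. In each case $q$ would divide $r$, contrary to the hypothesis. Since $R$ is integrally closed in $\mathbb Q$, it follows that $p$ is not integral over $R$.

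The language $W(p,\lambda)$ belongs to $\mathrm{PLN}_q(\lambda)$. Suppose it belongs to $\mathrm{PLN}_r(\mu)$. Statement 2 of Proposition 3 forces $\mu$ to be rational, and statement 1 then forces $\lambda$ to be algebraic. In particular, for transcendental $\lambda$ this language lies outside $\mathrm{PLN}_r$. ∎

**Proof of Theorem 2**

Sufficiency is Proposition 2. Conversely, suppose $S(R)\subseteq S(R')$, and let $K$ be the field of fractions of $R'$. By subtracting integer parts, it is enough to treat an element $p\in R\cap(0,1)$.

Since $K(p)$ is countable, there is $\lambda\in(0,1)$ transcendental over it. Both $W(p,\lambda)$ and $W(1-p,\lambda)$ are recognised by automata over $R'$. By statement 1 of Proposition 3, neither cut-point lies in $K$. By statement 2, $p$ is integral over $R'$, and every conjugate $p'$ of $p$ over $K$ satisfies
$$|p'|=p,\qquad |1-p'|=1-p .$$
These two circles meet only at $p$. So $p$ has no other conjugate, and $p\in K$. ∎

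## 7. Conclusions

With arbitrary real thresholds, the word lengths $q\ge2$ of PLN networks are ordered in power by divisibility. Doubling the word length always gives new languages, whereas adding one bit both gains and loses some. At a rational threshold all these word lengths have the same power. At an irrational algebraic threshold they differ, although the difference disappears if the threshold may be changed. At a transcendental threshold, such as $\pi/4$, no change of threshold removes it.

The results also show that the correspondence between networks and automata in Ludermir (1992) depends on what a memory location is allowed to hold. Since $2^q-1$ is odd, $1/2$ is not integral over $\mathbb Z[1/(2^q-1)]$. By Proposition 3, the language $W(1/2,\pi/4)$ of a machine with one fair coin is recognised by no network of Definition 1, whatever its word length and threshold.

No other fixed finite set of firing probabilities would cover all rational automata either. Such a set generates a ring in which only finitely many primes are invertible, and the reciprocal of a prime is integral over a ring only if it belongs to it. Theorem 2 then provides a language of $S(\mathbb Q)$ which is missed.

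Two matters have not been settled here. One is the exact set of pairs $\lambda,\mu$ for which $\mathrm{PLN}_q(\lambda)\subseteq\mathrm{PLN}_r(\mu)$ when $q$ does divide $r$. The other is whether countability can be removed from Theorem 2.
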